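# The Minimax Expected Size of Confidence Regions in Linear Gaussian Models With Convex Constraints, up to Dimension-Free Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the minimax expected size of a confidence region for a parameter that lies in a known convex body and is observed through a linear map with Gaussian noise of known covariance. Size is volume, or any measure with a positive continuous log-concave density. For every confidence level $\Phi(z)>1/2$, the minimax expected size equals $e^{H+z\sigma}/(1+\sigma)$ up to a factor that depends only on $z$. Here $H$ is the largest expected posterior entropy over all priors, and $\sigma^2$ is the average variance of the log likelihood ratio for the maximizing prior. The factor does not depend on the dimension, the constraint, the map, or the noise level. The maximizing prior is log-concave, and at every such level it is least favorable up to the same factor. A level set of a related log-concave posterior density attains the bound; it is convex and has finite-sample coverage at every parameter value. We evaluate the formula for boxes and, up to a power of the dimension, for ellipsoids. We also show that it can fail without convexity.

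## 1. INTRODUCTION

A constraint on a parameter should make confidence regions smaller. Evans, Hansen, and Stark (2005) measured the possible gain by the *minimax expected size* (MES): the least worst-case expected measure of a region with guaranteed coverage. They showed that the optimal region inverts likelihood ratio tests against a least favorable mixture of the model, and they found that mixture in several one-dimensional problems. Schafer and Stark (2009) approximated it in more general models, by solving a simulated game over priors supported on a finite grid.

That work characterizes the optimum as the solution of a game. It leaves open how large the optimal region is, and which alternative to use, when there are too many parameters for a grid. We answer both questions, up to constants, for the model

$$X=A\theta+Z,\qquad Z\sim N(0,I_n),\qquad \theta\in\Theta\subset\mathbb R^d. \tag{1}$$

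Here $A$ is any nonzero matrix, of any rank, and $\Theta$ is any convex body. This includes linear inverse problems with bounds on a norm, or with bounds combined with positivity or monotonicity.

Let $R^*$ be the MES for the whole vector $\theta$ at level $1-\alpha=\Phi(z)>1/2$. We define two numbers $H$ and $\sigma$ that do not depend on the level, and prove that

$$e^{-(z+4)^2/2}\;\le\;\frac{R^*}{e^{H+z\sigma}/(1+\sigma)}\;\le\;38\,e^{3z^2/2}. \tag{2}$$

The comparison is between volumes, not their $d$th roots, and all three ingredients of the formula are needed. For a normal mean in a cube, $H$ is proportional to $d$ and $\sigma$ to $\sqrt d$. The entropy $H$ alone therefore misses $R^*$ by a factor that is exponential in $\sqrt d$.

The closest results are in channel coding. The Bayes risk of a confidence procedure is an average of Neyman–Pearson error probabilities, as is the meta-converse of Polyanskiy, Poor, and Verdú (2010). Expansions with a mean, a standard deviation, and a logarithmic term were obtained there and by Tomamichel and Tan (2013), Kostina and Verdú (2015), and Moulin (2017). They concern memoryless channels with at most an additive cost constraint, they rest on sums of independent variables, and their remainders depend on the channel. A general convex body has no such structure.

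Entropy bounds involving volume come from Fano's inequality (Duchi and Wainwright 2013). Liu, van Handel, and Verdú (2018) gave a general method for making such converses accurate to order $\sqrt n$ in the exponent. For arbitrary convex constraints, Neykov (2022) found the minimax rate of point estimation and Mourtada (2023) the minimax coding regret. Müller and Norets (2016) studied priors chosen so that credible sets have frequentist coverage. We know of no earlier determination of the MES within a bounded factor for general convex constraints.

The main new step is a stability theorem. A prior whose expected posterior entropy is within $\Delta$ of the maximum has, within $2\sqrt\Delta$, the same value of $\sigma$ as the maximizer. This takes the place of independence. A second new step is an anticoncentration argument that gives the factor $1/(1+\sigma)$ uniformly over the parameter space.

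Section 2 sets out the assumptions and defines $H$ and $\sigma$. Section 3 states the size formula and the stability theorem. Section 4 constructs the region, and Section 5 treats examples. Section 6 discusses limitations. Proofs are in the Appendix.

## 2. PRELIMINARIES

### 2.1 Assumptions and Risk

Except in Section 5.3, we assume the following.

1. The data follow (1), with $A\neq0$ known. Any known nonsingular noise covariance reduces to this case.
2. $\Theta$ is compact and convex, with nonempty interior.
3. Size is measured by $\nu$, whose Lebesgue density on $\Theta$ is positive, continuous, and log-concave.
4. $0<\alpha<1/2$, and $z\equiv\Phi^{-1}(1-\alpha)$.

Write $\varphi$ for the standard normal density in any dimension. Put $f_\theta(x)\equiv\varphi(x-A\theta)$, and let $D$ be the diameter of $A\Theta$.

A confidence procedure is a measurable function $\delta(\eta,x)\in[0,1]$, the probability of including $\eta$ when $x$ is observed, such that $\mathbb E_\eta\delta(\eta,X)\ge1-\alpha$ for all $\eta\in\Theta$. Its expected size (Pratt 1961) and the MES are

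$$R(\theta,\delta)\equiv\int_\Theta\mathbb E_\theta\,\delta(\eta,X)\,\nu(d\eta),\qquad R^*\equiv\inf_\delta\sup_{\theta\in\Theta}R(\theta,\delta).$$

A *prior* is a bounded probability density $\pi$ with respect to $\nu$. It is *regular* if $\log\pi$ is finite, continuous, and concave on $\Theta$. Define

$$m_\pi(x)\equiv\int f_\theta(x)\pi(\theta)\,\nu(d\theta),\qquad r_\pi(\eta,x)\equiv\frac{m_\pi(x)}{f_\eta(x)}.$$

The smallest Bayes risk is

$$R_\pi\equiv\inf_\delta\int R(\theta,\delta)\pi(\theta)\,\nu(d\theta)=\inf_\delta\int\mathbb E_\eta[\delta(\eta,X)r_\pi(\eta,X)]\,\nu(d\eta)\le R^*. \tag{3}$$

By the Neyman–Pearson lemma, the infimum is attained by the procedure $\delta_\pi$ that inverts the exact level $\alpha$ tests rejecting for large $r_\pi(\eta,X)$ (Schafer and Stark 2009, Lemma 1).

### 2.2 Entropy and Dispersion

Let $\pi(\eta\mid x)$ be the posterior density with respect to $\nu$, and put

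$$\psi_\pi(\eta,x)\equiv-\log\pi(\eta\mid x)=\log r_\pi(\eta,x)-\log\pi(\eta).$$

Write $\mathbb E_\pi$ for expectation when $\theta$ has density $\pi$ and $X$ follows (1). The expected posterior entropy $H(\pi)$ and the *dispersion* $\sigma(\pi)$ are defined by

$$H(\pi)\equiv\mathbb E_\pi\psi_\pi(\theta,X),\qquad \sigma_\pi(\eta)^2\equiv\operatorname{Var}_\eta\log r_\pi(\eta,X),\qquad \sigma(\pi)^2\equiv\mathbb E_\pi\,\sigma_\pi(\theta)^2 .$$

For $0<s<1$, put

$$K_s\pi(\eta)\equiv\frac1s\log\mathbb E_\eta\,r_\pi(\eta,X)^s,\qquad K_0\pi(\eta)\equiv\mathbb E_\eta\log r_\pi(\eta,X).$$

Thus $-K_s\pi(\eta)$ is the Rényi divergence of order $1-s$ of $f_\eta$ from $m_\pi$.

**Lemma 1.** For each $s\in[0,1)$ there is exactly one regular prior $\pi_s$ for which

$$K_s\pi_s(\eta)-\log\pi_s(\eta)=\Lambda_s\quad\text{for all }\eta\in\Theta, \tag{4}$$

with $\Lambda_s$ a constant. The prior $\pi_0$ is the unique maximizer of $H(\pi)$, and $H(\pi_0)=\Lambda_0$. For every prior $\pi$,

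$$\Delta(\pi)\equiv H(\pi_0)-H(\pi)=\mathbb E_\pi\operatorname{KL}\big(\pi(\cdot\mid X)\,\|\,\pi_0(\cdot\mid X)\big). \tag{5}$$

*Proof.* See Section A.2.

The quantities in (2) are

$$H\equiv H(\pi_0),\qquad\sigma\equiv\sigma(\pi_0),\qquad S\equiv\frac{e^{H+z\sigma}}{1+\sigma}.$$

Section A.1 shows that $0<\sigma^2\le\operatorname{rank}A$.

## 3. THE MINIMAX EXPECTED SIZE

**Theorem 1.** Under Assumptions 1–4,

$$e^{-(z+4)^2/2}\,S\;\le\;R_{\pi_0}\;\le\;R^*\;\le\;38\,e^{3z^2/2}\,S. \tag{6}$$

Let $s=z/(\sigma+3z)$. The convex region

$$C(x)=\big\{\eta\in\Theta:\ \pi_s(\eta\mid x)\ge e^{-H-z\sigma-3z^2/2}\big\} \tag{7}$$

has coverage at least $1-\alpha$ and expected size at most $38e^{3z^2/2}S$ at every $\theta\in\Theta$. The procedure $\delta_{\pi_s}$, whose coverage is exactly $1-\alpha$, satisfies the same size bound.

*Proof.* The lower bound is proved in Section A.5. The rest follows from Theorems 3 and 4, as shown in Section 4.2.

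The theorem also describes the tradeoff between size and confidence. Fix $u>0$ and allow worst-case expected size $e^{H+u\sigma}/(1+\sigma)$. Apply (6) with $z=u\pm c/\sigma$, for a large constant $c=c(u)$. It follows that the best attainable confidence level is $\Phi(u)+O_u(1/\sigma)$ as $\sigma\to\infty$, uniformly over all problems satisfying Assumptions 1–3.

Both bounds in (6) depend on the next result.

**Theorem 2 (stability).** For every prior $\pi$, regular or not,

$$|\sigma(\pi)-\sigma|\le2\sqrt{\Delta(\pi)}. \tag{8}$$

*Proof.* See Section A.3.

To see its role, suppose that Nature gives up entropy in exchange for dispersion. By (8), $H(\pi)+z\sigma(\pi)\le H+z\sigma+z^2$. The gain is bounded in every dimension, which explains why one alternative serves for all confidence levels.

## 4. CONSTRUCTING THE REGION

### 4.1 Regions From Log-Concave Priors

It is not necessary to solve (4) exactly. For a regular prior, define

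$$L_s(\pi)\equiv\max_{\eta\in\Theta}\{K_s\pi(\eta)-\log\pi(\eta)\}=\max_{\eta\in\Theta}\frac1s\log\mathbb E_\eta e^{s\psi_\pi(\eta,X)}.$$

**Theorem 3.** Let $\pi$ be regular, $0<s<1$, and $t\ge L_s(\pi)+z^2/(2s)$. Then $C(x)\equiv\{\eta\in\Theta:\psi_\pi(\eta,x)\le t\}$ is convex, and $\nu(C(x))\le e^t$ for every $x$. For every $\theta\in\Theta$,

$$\mathbb P_\theta\{\theta\in C(X)\}\ge1-\alpha,\qquad R(\theta,\delta_\pi)\le\mathbb E_\theta\,\nu(C(X))\le\frac{38\,e^t}{1+\sigma}.$$

*Proof.* See Section A.6.

The threshold $t$ does not depend on the data, so the posterior probability of $C(x)$ varies with $x$. The region can be empty.

### 4.2 Choosing the Prior

For a continuous function $\ell$ on $\Theta$, let $T_s\ell\equiv K_s(e^\ell)$, computed without normalizing $e^\ell$. Start from $\ell_0=0$ and set $\ell_{j+1}=T_s\ell_j$. Let $\pi^{(k)}$ be the prior proportional to $\exp(k^{-1}\sum_{j<k}\ell_j)$. This iteration is of the type introduced by Arimoto (1972, 1976) and Blahut (1972).

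**Theorem 4.** For $0<s<1/3$ and $k\ge1$, the prior $\pi^{(k)}$ is regular, and

$$L_s(\pi_s)=\Lambda_s\le H+\frac{s\sigma^2}{2(1-3s)},\qquad L_s(\pi^{(k)})\le\Lambda_s+\frac{D^2}{2k}. \tag{9}$$

*Proof.* See Section A.7.

For $s=z/(\sigma+3z)$ we have $s/(1-3s)=z/\sigma$. Hence

$$\Lambda_s+\frac{z^2}{2s}\le H+\frac{z\sigma}2+\frac{z(\sigma+3z)}2=H+z\sigma+\frac{3z^2}2 .$$

Theorem 3 now gives the upper bound in (6) and the claims about (7). Stopping the iteration after $k\ge D^2$ steps, and raising $t$ by $1/2$, preserves coverage and multiplies the size bound by $\sqrt e$.

The move from $\pi_0$ to $\pi_s$ parallels the $O(n^{-1/2})$ correction to a capacity-achieving distribution in Moulin (2017).

## 5. EXAMPLES

In this section $\nu$ is Lebesgue measure.

### 5.1 Boxes

Suppose that $\Theta$ is a product and that $A$ is block diagonal with matching blocks. The product of the blockwise solutions of (4) solves (4). Thus $H$ and $\sigma^2$ add over blocks, and the iteration of Section 4.2 can be run on each block separately.

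For the bounded normal mean, $A=I_d$ and $\Theta=[-\tau,\tau]^d$. Let $H_\tau$ and $\sigma_\tau>0$ be the values for $d=1$. Then $R^*$ lies within the factors in (6) of

$$\frac{\exp(dH_\tau+z\sigma_\tau\sqrt d)}{1+\sigma_\tau\sqrt d}$$

for all $d$ and $\tau$. The prior in (7) comes from a one-dimensional computation.

### 5.2 A Quadratic Bound

If $\Theta$ is an ellipsoid, sufficiency and affine changes of variables reduce the problem to the unit ball, with $A=\operatorname{diag}(a_1,\dots,a_d)$. Define positive numbers $\lambda,\tau_1,\dots,\tau_d$ by

$$\tau_i(1+a_i^2\tau_i)=1/\lambda,\qquad\sum_i\tau_i=1,$$

and put $w_i\equiv\lambda\tau_i=1/(1+a_i^2\tau_i)$.

**Corollary 1.** For the unit ball, uniformly over nonzero diagonal $A$,

$$\log R^*=\frac12\sum_i\log(2\pi e\,\tau_iw_i)+z\Big(\frac12\sum_i(1-w_i^2)\Big)^{1/2}+O_\alpha\big(\log(d+1)\big). \tag{10}$$

*Proof.* See Section A.8.

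### 5.3 A Nonconvex Constraint

The definitions of $H$, $\sigma$, and $S$ also make sense for a union of two boxes.

**Proposition 1.** Fix $\alpha\in(0,1/2)$. There is $c>0$ such that, for all large $d$, some union of two boxes in $\mathbb R^d$ has $R^*\ge e^{c\sqrt d}S$ when $A=I_d$.

*Proof.* See Section A.9.

## 6. CONCLUSION

In a linear Gaussian model with a convex constraint, two numbers determine the MES up to a factor that depends only on the confidence level. A single log-concave prior is least favorable up to that factor, and a convex posterior level set is minimax up to that factor. Up to constants, the fixed-point equation (4) replaces the game between the statistician and Nature.

The constants in (6) are large and have not been optimized. The result is therefore most informative in high dimension, and it does not displace the numerical method of Schafer and Stark for a few parameters. Theorem 4 bounds the number of iterations, but each iteration involves integrals over $\Theta$, and we make no claim about running time for general bodies. Nonlinear forward models, non-Gaussian noise, and nuisance parameters are not covered.

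## APPENDIX: PROOFS

A subscript $0$ abbreviates $\pi_0$, and $N$ is a standard normal scalar.

### A.1 Standard Facts

We use the following results.

**(F1)** Marginals of log-concave functions are log-concave (Prékopa 1973).

**(F2)** If a probability measure has a log-concave density with respect to a Gaussian measure with identity covariance, then $\operatorname{Var}F\le\mathbb E|\nabla F|^2$ (Brascamp and Lieb 1976).

**(F3)** If $f$ is convex, then $t\mapsto\Phi^{-1}(\mathbb P\{f(Z)\le t\})$ is concave (Ehrhard 1983). Equivalently, $f(Z)$ has the law of $g(N)$ for a convex nondecreasing function $g$. This use of Ehrhard's inequality follows Kwapień (1994) and Paouris and Valettas (2018).

**(F4)** Let $(\eta,\eta')$ be the optimal coupling, for squared Euclidean cost, of two laws with bounded $\nu$-densities. The entropy $-\int p\log p\,d\nu$ of $(\eta+\eta')/2$ is at least the average of the entropies of $\eta$ and $\eta'$ (McCann 1997). This uses the log-concavity of $\nu$. The coupling can be chosen measurably in its marginals (Villani 2009, Corollary 5.22).

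**(F5)** Let $B$ be standard Brownian motion, and let $F$ be smooth with bounded first and second derivatives. Then

$$\log\mathbb Ee^{F(B_1)}=\sup_u\mathbb E\Big[F\Big(B_1+\int_0^1u_t\,dt\Big)-\frac12\int_0^1|u_t|^2dt\Big],$$

where $u$ ranges over square-integrable adapted processes (Boué and Dupuis 1998; Borell 2000).

For any prior,

$$r_\pi(\eta,A\eta+y)=\int e^{\langle y,A(\theta-\eta)\rangle-|A(\theta-\eta)|^2/2}\,\pi(\theta)\,\nu(d\theta). \tag{A.1}$$

The logarithm of (A.1) is at most $D|y|+D^2/2$ in absolute value. Let $M_\pi(x)$ and $\Sigma_\pi(x)$ be the posterior mean and covariance of $A\theta$. Differentiating gives

$$\nabla_x\log r_\pi(\eta,x)=G_\pi(\eta,x)\equiv M_\pi(x)-A\eta,\qquad\nabla_x^2\log r_\pi(\eta,x)=\Sigma_\pi(x). \tag{A.2}$$

In particular $|G_\pi|\le D$. Applying (F2) to $Z$ gives

$$\sigma(\pi)^2\le\mathbb E_\pi|M_\pi(X)-A\theta|^2. \tag{A.3}$$

The right side is at most the Bayes mean squared error of any estimator of $A\theta$. Projecting $X$ onto the range of $A$ shows that $\sigma^2\le\operatorname{rank}A$. Since $A\ne0$, we have $\Sigma_0\neq0$, so $\log r_0(\eta,\cdot)$ is not constant and $\sigma>0$.

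If $\pi$ is regular, (F1) shows that (F2) applies to the posterior law of $A\theta$ on the range of $A$. Consequently,

$$0\preceq\Sigma_\pi(x)\preceq I,\qquad\operatorname{Var}_\pi\big(|G_\pi(\theta,x)|^2\,\big|\,X=x\big)\le4\operatorname{tr}\Sigma_\pi(x). \tag{A.4}$$

### A.2 Proof of Lemma 1

If $\pi$ is regular, then $m_\pi$ is log-concave by (F1). For $0<s<1$,

$$\mathbb E_\eta r_\pi(\eta,X)^s=\int\varphi(x-A\eta)^{1-s}m_\pi(x)^s\,dx$$

is log-concave in $\eta$, again by (F1). Also $K_0\pi(\eta)$ equals $\mathbb E\log m_\pi(A\eta+Z)$ plus a constant. Thus $K_s\pi$ is concave for all $s\in[0,1)$.

Formula (A.1) defines $K_s$ for every probability measure on $\Theta$. By dominated convergence, its value is jointly continuous in the measure, with the weak topology, and in $\eta$. The range of $K_s$ is therefore compact in $C(\Theta)$.

The continuous map $\ell\mapsto K_s(e^\ell/\int e^\ell d\nu)$ thus sends the closed convex set of continuous concave functions into a compact subset of itself. Schauder's theorem gives a fixed point $\ell$. Then (4) holds with $\Lambda_s=\log\int e^\ell d\nu$ and $\pi_s=e^{\ell-\Lambda_s}$.

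For uniqueness, suppose that $T_s\ell=\ell+\Lambda$ and $T_s\ell'=\ell'+\Lambda'$, with $\ell-\ell'$ not constant. The kernel in (A.1) is positive, so $T_s\ell-T_s\ell'<\max(\ell-\ell')$ everywhere. Evaluating at a maximizer of $\ell-\ell'$ gives $\Lambda<\Lambda'$. By symmetry $\Lambda'<\Lambda$, a contradiction.

For $s=0$, Equation (4) says that

$$\mathbb E_\eta\,\psi_0(\eta,X)=\Lambda_0\quad\text{for every }\eta\in\Theta. \tag{A.5}$$

Hence, for any prior,

$$\Lambda_0-H(\pi)=\mathbb E_\pi[\psi_0(\theta,X)-\psi_\pi(\theta,X)]=\mathbb E_\pi\operatorname{KL}\big(\pi(\cdot\mid X)\,\|\,\pi_0(\cdot\mid X)\big).$$

This is nonnegative, and it vanishes exactly when $\pi=\pi_0$ almost everywhere. ∎

### A.3 Proof of Theorem 2

We couple the two priors in an extremal way, resample each parameter from its posterior, and compare midpoints before and after. Extremal couplings also appear in the entropy inequalities of Courtade and Liu (2021).

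Let $V=-\log\pi_0$ and $\Delta=\Delta(\pi)$. A bar denotes the average of an unprimed variable and its primed counterpart. Among couplings $(\theta,\theta')$ of $\pi$ and $\pi_0$, choose one that maximizes $\mathbb EV(\bar\theta)$. It exists because $V$ is continuous and the set of couplings is weakly compact.

Take $Z$ independent of $(\theta,\theta')$, and use it in both observations:

$$X=A\theta+Z,\qquad X'=A\theta'+Z.$$

Given $(X,X')$, draw $(\eta,\eta')$ from the optimal coupling of $\pi(\cdot\mid X)$ and $\pi_0(\cdot\mid X')$. Then $(\eta,X)$ has the law of $(\theta,X)$, and $(\eta',X')$ has the law of $(\theta',X')$. In particular,

$$W\equiv X-A\eta\quad\text{and}\quad W'\equiv X'-A\eta'$$

are each standard normal. Moreover, $(\eta,\eta')$ is another coupling of the two priors, so

$$\mathbb EV(\bar\eta)\le\mathbb EV(\bar\theta). \tag{A.6}$$

By convexity, $\bar\theta\in\Theta$. Since $\bar X=A\bar\theta+Z$, Equation (A.5) gives

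$$\mathbb E\psi_0(\bar\theta,\bar X)=H. \tag{A.7}$$

Given $(X,X')$, the function $\pi_0(\cdot\mid\bar X)$ is a fixed probability density. The conditional expectation of $\psi_0(\bar\eta,\bar X)$ is therefore at least the entropy of the conditional law of $\bar\eta$. By (F4),

$$\mathbb E\psi_0(\bar\eta,\bar X)\ge\tfrac12\{H(\pi)+H\}=H-\Delta/2. \tag{A.8}$$

Now $\psi_0(\eta,x)$ equals $V(\eta)+|x-A\eta|^2/2$ plus a function of $x$ alone, of at most quadratic growth. Subtract (A.7) from (A.8), and use (A.6) and the parallelogram identity:

$$-\frac\Delta2\le\frac12\big(\mathbb E|\bar W|^2-n\big)=-\frac18\,\mathbb E|W-W'|^2 .$$

Thus $\mathbb E|W-W'|^2\le4\Delta$. Because $X-X'=A\theta-A\theta'$,

$$\mathbb E[W'-W\mid X,X']=G_\pi(\theta,X)-G_0(\theta',X').$$

Jensen's inequality gives $\mathbb E|G_\pi(\theta,X)-G_0(\theta',X')|^2\le4\Delta$.

By (A.2), this difference is the gradient in $Z$ of

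$$\log r_\pi(\theta,A\theta+Z)-\log r_0(\theta',A\theta'+Z).$$

Given $(\theta,\theta')$, the standard deviation of this function is at least $|\sigma_\pi(\theta)-\sigma_0(\theta')|$. Hence (F2) yields

$$\mathbb E\big(\sigma_\pi(\theta)-\sigma_0(\theta')\big)^2\le4\Delta .$$

The triangle inequality in $L^2$ proves (8). ∎

### A.4 Three Lemmas

The first lemma is a form of the principle that a function of a Gaussian vector is nearly normal when its Hessian is small (Chatterjee 2009). The martingale coupling in its proof is of the kind used by Eldan, Mikulincer, and Zhai (2020).

**Lemma 2.** Let $f$ be smooth, with bounded gradient and $0\preceq\nabla^2f\preceq I$. Put $v^2=\operatorname{Var}f(Z)$. Let $g$ be the convex nondecreasing function for which $g(N)$ has the law of $f(Z)-\mathbb Ef(Z)$. Then

$$\log\mathbb Ee^{sg(N)}\le\frac{s^2v^2}{2(1-s)}\qquad(0<s<1), \tag{A.9}$$

$$g(u)\ge vu-\sqrt{u^2+2}\qquad(u\in\mathbb R). \tag{A.10}$$

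*Proof.* We may assume $\mathbb Ef(Z)=0$ and $v>0$. Put $Y_t=\mathbb E[\nabla f(B_1)\mid B_t]$. By Itô's formula,

$$f(B_1)=\int_0^1\langle Y_t,dB_t\rangle,\qquad v^2=\int_0^1\mathbb E|Y_t|^2dt.$$

For adapted $u$, the Hessian bound and the Cauchy–Schwarz inequality give

$$\mathbb Ef\Big(B_1+\int_0^1u_t\,dt\Big)\le\mathbb E\int_0^1\Big(\langle Y_t,u_t\rangle+\frac12|u_t|^2\Big)dt .$$

Since $s\langle Y_t,u_t\rangle-(1-s)|u_t|^2/2\le s^2|Y_t|^2/\{2(1-s)\}$, applying (F5) to $sf$ proves (A.9).

Next, $Y_t$ is a 1-Lipschitz function of $B_t$, so $\operatorname{Var}|Y_t|\le t$ by (F2). Put $a_t=\mathbb E|Y_t|$ and $b^2=\int_0^1a_t^2dt$. Then $0<b\le v$ and $v^2-b^2\le1/2$.

Let $e_t=Y_t/|Y_t|$, taking a fixed unit vector when $Y_t=0$. By Lévy's characterization of Brownian motion,

$$N'\equiv b^{-1}\int_0^1a_t\langle e_t,dB_t\rangle$$

is standard normal. Also $\mathbb E[f(B_1)N']=b$. Therefore

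$$\mathbb E\big(f(B_1)-vN'\big)^2=2v^2-2vb\le2(v^2-b^2)\le1 .$$

The monotone coupling minimizes mean squared distance. So $h(u)\equiv g(u)-vu$ satisfies $\mathbb Eh(N)^2\le1$, and $\mathbb Eh(N)=0$.

By Gaussian concentration, $g$ grows at most linearly. Being convex and nondecreasing, it is Lipschitz. Convexity of $h$, Gaussian integration by parts, and the Cauchy–Schwarz inequality now give

$$h(u)\ge\mathbb E[h(N)+h'(N)(u-N)]=\mathbb E\big[h(N)(uN-N^2+1)\big]\ge-\sqrt{u^2+2}.\qquad∎$$

By (A.2) and (A.4), Lemma 2 applies to $f(y)=\log r_\pi(\eta,A\eta+y)$ whenever $\pi$ is regular.

We also need to compare two priors at the same parameter value. Suppose that $\Sigma_{\pi'}\preceq I$ everywhere. Then (A.2) gives

$$\log\mathbb E_{\pi'}\big[e^{\langle y,A\theta-M_{\pi'}(x)\rangle}\,\big|\,X=x\big]\le|y|^2/2 .$$

Take $y=M_\pi(x)-M_{\pi'}(x)$ in the variational inequality for relative entropy. This gives $|M_\pi(x)-M_{\pi'}(x)|^2\le2\operatorname{KL}(\pi(\cdot\mid x)\|\pi'(\cdot\mid x))$. Applying (F2) to $\log r_\pi-\log r_{\pi'}$, and then the chain rule for relative entropy, we get

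$$\mathbb E_\pi\big(\sigma_\pi(\theta)-\sigma_{\pi'}(\theta)\big)^2\le2\,\mathbb E_\pi\operatorname{KL}\big(\pi(\cdot\mid X)\|\pi'(\cdot\mid X)\big)\le2\operatorname{KL}(\pi\|\pi'). \tag{A.11}$$

**Lemma 3.** The set $\{\eta:\sigma-3\le\sigma_0(\eta)\le2\sigma\}$ has $\pi_0$-probability at least $1/4$.

*Proof.* Markov's inequality bounds the probability of $\{\sigma_0>2\sigma\}$ by $1/4$. Suppose that $\{\sigma_0<\sigma-3\}$ has probability at least $1/2$, and let $\pi$ be $\pi_0$ conditioned on this set. By (5), $\Delta(\pi)\le\operatorname{KL}(\pi\|\pi_0)\le\log2$. Theorem 2 and (A.11) give

$$\sigma-2\sqrt{\log2}\le\sigma(\pi)\le\sigma-3+\sqrt{2\log2}.$$

This is impossible, because $(2+\sqrt2)\sqrt{\log2}<3$. ∎

**Lemma 4.** For every $y\in\mathbb R^n$,

$$\nu\{\eta\in\Theta:|A\eta-y|\le\sigma/4\}\le e^{H-\sigma^2/10}.$$

*Proof.* Call the set $E$, assume $\nu(E)>0$, and let $\pi=1_E/\nu(E)$. Since $\operatorname{KL}(m_\pi\|\varphi(\cdot-y))\ge0$,

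$$\log\nu(E)-H(\pi)=\mathbb E_\pi\log\frac{f_\theta(X)}{m_\pi(X)}\le\mathbb E_\pi\log\frac{f_\theta(X)}{\varphi(X-y)}=\frac12\mathbb E_\pi|A\theta-y|^2\le\frac{\sigma^2}{32}.$$

Using the constant estimator $y$ in (A.3) gives $\sigma(\pi)\le\sigma/4$. Theorem 2 then gives $\Delta(\pi)\ge9\sigma^2/64$. Hence $\log\nu(E)\le H-7\sigma^2/64$. ∎

### A.5 Proof of the Lower Bound in Theorem 1

Fix $\eta$ and put $v=\sigma_0(\eta)$. By (4), under $\mathbb P_\eta$ the variable $r_0(\eta,X)$ has the law of $\pi_0(\eta)e^{H+g(N)}$, with $g$ as in Lemma 2. The Neyman–Pearson lemma shows that every confidence procedure satisfies

$$\mathbb E_\eta[\delta(\eta,X)r_0(\eta,X)]\ge\pi_0(\eta)\,e^H\int_{-\infty}^ze^{g(u)}\varphi(u)\,du .$$

For $z-1/(1+v)\le u\le z$, we have $vu\ge vz-1$ and $u^2\le z^2+1$. Thus (A.10) gives $g(u)\ge vz-z-3$ there. The integral is therefore at least

$$\frac{\exp(vz-z-z^2/2-7/2)}{\sqrt{2\pi}\,(1+v)}.$$

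Integrate over the set in Lemma 3 and use (3):

$$R_{\pi_0}\ge\frac{e^{H+z\sigma}}{1+\sigma}\cdot\frac{\exp(-z^2/2-4z-7/2)}{8\sqrt{2\pi}}\ge e^{-(z+4)^2/2}\,S.\qquad∎$$

### A.6 Proof of Theorem 3

Drop the subscript $\pi$ from $\psi$, $G$, $M$, and $\Sigma$. The function $\psi(\cdot,x)$ is convex, so $C(x)$ is convex. The posterior density is at least $e^{-t}$ on $C(x)$, so $\nu(C(x))\le e^t$.

*Coverage.* Fix $\eta$. By (F3), under $\mathbb P_\eta$ the variable $\psi(\eta,X)$ has the law of $g(N)$, with $g$ convex and nondecreasing. Let $b$ be a subgradient of $g$ at $z$. Then

$$L_s(\pi)\ge\frac1s\log\mathbb Ee^{s\{g(z)+b(N-z)\}}=g(z)-bz+\frac{sb^2}2\ge g(z)-\frac{z^2}{2s}.$$

Thus $g(z)\le t$, and the coverage is at least $\Phi(z)$. The procedure $\delta_\pi$ includes $\eta$ only if $\psi(\eta,x)\le g(z)$, so its region lies in $C(x)$.

*Expected size.* If $\sigma\le37$, the claim follows from $\nu(C(x))\le e^t$. Suppose that $\sigma>37$. It suffices to prove the bound $37e^t/\sigma$. Note first that

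$$t\ge L_s(\pi)\ge\max_\eta\mathbb E_\eta\psi(\eta,X)\ge\mathbb E_{\pi_0}\psi(\theta,X)\ge H,$$

by Jensen's inequality and the nonnegativity of relative entropy.

Put $\rho(x)^2=\operatorname{tr}\Sigma(x)$. Split $C(x)$ into

$$C_1(x)=\{\eta\in C(x):|G(\eta,x)|<\tfrac14\max(\sigma,\rho(x))\},\qquad C_2(x)=C(x)\setminus C_1(x).$$

*The set $C_1$.* If $\rho(x)\le\sigma$, Lemma 4 with $y=M(x)$ gives $\nu(C_1(x))\le e^{t-\sigma^2/10}$.

If $\rho(x)>\sigma$, use (A.4). Under the posterior, $|G|^2$ has mean $\rho^2$ and variance at most $4\rho^2$. By Chebyshev's inequality, $C_1(x)$ has posterior probability at most $5/\rho^2$, so $\nu(C_1(x))\le5e^t/\sigma^2$.

In both cases,

$$\nu(C_1(x))\le5e^t/\sigma. \tag{A.12}$$

*The set $C_2$.* Fix $\theta$ and $\eta$, and suppress $\eta$ in the notation. Define

$$q(x)\equiv f_\theta(x)e^{-\psi(x)},\qquad F(x)\equiv e^{\psi(x)}|G(x)|^2\,1\{\psi(x)\le t\}.$$

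For $|\epsilon|\le1/2$, the map $U_\epsilon(x)=x+\epsilon G(x)$ is a diffeomorphism of $\mathbb R^n$, because $G$ is smooth and 1-Lipschitz. Its Jacobian is $J_\epsilon=\det(I+\epsilon\Sigma)$. For fixed $y$, let $x_\epsilon=U_\epsilon^{-1}(y)$. Then

$$-\frac d{d\epsilon}\psi(x_\epsilon)=\big\langle G,(I+\epsilon\Sigma)^{-1}G\big\rangle(x_\epsilon)\ge\frac23|G(x_\epsilon)|^2 .$$

Consequently,

$$\int_{-1/2}^{1/2}F(x_\epsilon)\,d\epsilon\le\frac32\int_{-\infty}^te^u\,du=\frac32e^t .$$

Multiply by $q(y)$, integrate over $y$, and substitute $y=U_\epsilon(x)$:

$$\int F(x)\Big[\int_{-1/2}^{1/2}q(U_\epsilon x)J_\epsilon(x)\,d\epsilon\Big]dx\le\frac32e^t\int q(y)\,dy. \tag{A.13}$$

We bound the bracket by pairing $\epsilon$ with $-\epsilon$. The Hessian of $\log q$ is at least $-2I$, so

$$q(U_\epsilon x)\,q(U_{-\epsilon}x)\ge q(x)^2e^{-2\epsilon^2|G|^2}.$$

Since $1-a\ge e^{-2a}$ for $0\le a\le1/4$, we also have

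$$J_\epsilon J_{-\epsilon}=\det(I-\epsilon^2\Sigma^2)\ge e^{-2\epsilon^2\rho^2}.$$

By the arithmetic–geometric mean inequality, the bracket in (A.13) is at least

$$q(x)\int_{-1/2}^{1/2}e^{-\epsilon^2(|G|^2+\rho^2)}\,d\epsilon .$$

If $\eta\in C_2(x)$, then $\rho\le4|G|$ and $|G|\ge\sigma/4$. Restrict the last integral to $|\epsilon|\le1/(8|G|)$. It follows that the integrand on the left of (A.13) is at least

$$f_\theta(x)\,|G|^2\,\frac{e^{-17/64}}{4|G|}\ge\frac{\sigma}{21}\,f_\theta(x).$$

Now integrate (A.13) over $\eta$ with respect to $\nu$. The double integral of $q$ is one, because $e^{-\psi}$ is a posterior density. Hence $\mathbb E_\theta\nu(C_2(X))\le32e^t/\sigma$. Adding (A.12) completes the proof. ∎

### A.7 Proof of Theorem 4

Put $b=s/\{2(1-s)\}$, so that $b<1/4$. By (4) and (A.9), for every $\eta$,

$$\Lambda_s\le\mathbb E_\eta\psi_{\pi_s}(\eta,X)+b\,\sigma_{\pi_s}(\eta)^2 .$$

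Average under $\pi_s$, put $y=\sqrt{\Delta(\pi_s)}$, and apply Theorem 2:

$$\Lambda_s\le H-y^2+b(\sigma+2y)^2\le H+\frac{b\sigma^2}{1-4b}=H+\frac{s\sigma^2}{2(1-3s)}.$$

The second inequality maximizes the quadratic in $y$.

The operator $T_s$ preserves continuity and concavity by Section A.2, so $\pi^{(k)}$ is regular. The operator is monotone and commutes with the addition of constants. It is also convex in $\ell$, by two applications of Hölder's inequality. For $\bar\ell=k^{-1}\sum_{j<k}\ell_j$, convexity gives

$$T_s\bar\ell-\bar\ell\le\frac1k\sum_{j<k}(\ell_{j+1}-\ell_j)=\frac{\ell_k}k .$$

Let $\ell^*=\log\pi_s-\min\log\pi_s$. Jensen's inequality and (A.1) give $-D^2/2\le K_s\pi_s\le0$, so $0\le\ell^*\le D^2/2$ by (4). Since $\ell_0\le\ell^*$ and $T_s\ell^*=\ell^*+\Lambda_s$, monotonicity gives $\ell_k\le D^2/2+k\Lambda_s$. Finally, $L_s(\pi^{(k)})=\max(T_s\bar\ell-\bar\ell)$, which proves (9). ∎

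### A.8 Proof of Corollary 1

Write the two main terms of (10) as $H_G+z\sigma_G$. Let $\gamma$ be the normal prior on $\mathbb R^d$ with mean zero and covariance $\operatorname{diag}(\tau_i)$. Direct calculation gives

$$\psi_\gamma(\eta,A\eta+Z)=H_G-\frac d2+\frac12\sum_i\big(\sqrt\lambda\,\eta_i-\sqrt{1-w_i}\,Z_i\big)^2 .$$

Since $\lambda=\sum_iw_i\le d$,

$$\mathbb E_\eta\psi_\gamma=H_G+\frac\lambda2(|\eta|^2-1),\qquad\sigma_\gamma(\eta)^2=\sum_i\Big\{\frac{(1-w_i)^2}2+(1-w_i)\lambda\eta_i^2\Big\}. \tag{A.14}$$

The first identity gives $H\le\mathbb E_{\pi_0}\psi_\gamma\le H_G$. The second gives $\mathbb E_\gamma\sigma_\gamma^2=\sigma_G^2$.

Under $\gamma$, write $\eta_i=\sqrt{\tau_i}\,\xi_i$ with $\xi$ standard normal. Both $|\eta|$ and $\sigma_\gamma(\eta)$ are 1-Lipschitz functions of $\xi$. The centered quadratic form $|\eta|^2-1$ has fourth moment at most $15$ times its squared variance. It therefore takes each sign with probability at least an absolute constant. By Gaussian isoperimetry, the shell $\{1-1/d\le|\eta|\le1\}$ has probability at least $c/d$, with $c>0$ absolute.

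Let $\pi$ be $\gamma$ conditioned on this shell, and put $\kappa=\operatorname{KL}(\pi\|\gamma)\le\log(d/c)$. By the chain rule and (A.14),

$$H_G\ge H\ge H(\pi)\ge\mathbb E_\pi\psi_\gamma-\kappa\ge H_G-1-\kappa .$$

Theorem 2 gives $|\sigma-\sigma(\pi)|\le2\sqrt{1+\kappa}$.

Since $\Sigma_\gamma=\operatorname{diag}(1-w_i)\preceq I$, the proof of (A.11) applies with $\pi'=\gamma$. So $\sigma(\pi)$ is within $\sqrt{2\kappa}$ of $(\mathbb E_\pi\sigma_\gamma^2)^{1/2}$.

By the transport inequality of Talagrand (1996), the laws of $\xi$ under $\pi$ and $\gamma$ can be coupled with mean squared distance at most $2\kappa$. So $(\mathbb E_\pi\sigma_\gamma^2)^{1/2}$ is within $\sqrt{2\kappa}$ of $\sigma_G$.

Thus $|H-H_G|$, $|\sigma-\sigma_G|$, and $\log(1+\sigma)$ are all $O(\log(d+1))$. Theorem 1 gives (10). ∎

### A.9 Proof of Proposition 1

Take

$$\Theta_1=[0,d^{-1/2}]^d,\qquad\Theta_2=y+[0,1]^{d-1}\times[0,\epsilon],$$

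with $|y|$ large, and let $H_1$ and $H_2$ be their maximal entropies. For an interval of length $\epsilon\le1$, the maximal entropy lies between $\log\epsilon-1/8$ and $\log\epsilon$; the lower bound follows from the first display in the proof of Lemma 4. By additivity, for large $d$ we can choose $\epsilon\le1$ so that

$$H_1-d^{1/4}-1\le H_2\le H_1-d^{1/4}.$$

Let $\Theta=\Theta_1\cup\Theta_2$. The proof of Lemma 1, with concavity omitted, gives a unique maximizing prior. Let $p$ be its mass on $\Theta_2$. Revealing which box contains $\theta$ lowers the expected posterior entropy by at most $\log2$, so

$$H_1\le H\le(1-p)H_1+pH_2+\log2 .$$

Hence $p\le d^{-1/4}$ and $H\le H_2+d^{1/4}+2$.

Estimate $\theta$ by whichever of $0$ and $y$ is nearer to $X$. When $|y|$ is large enough, the Bayes mean squared error of this estimator is at most $2+pd$. Inequality (A.3) does not use convexity, so $\sigma^2\le2+d^{3/4}$. Therefore $\log S\le H_2+O_\alpha(d^{3/8})$.

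A confidence procedure for $\Theta$ restricts to one for $\Theta_2$. By Section 5.1, the dispersion of $\Theta_2$ is at least $\sigma_*\sqrt{d-1}$, where $\sigma_*>0$ is the dispersion of the unit interval. Theorem 1, applied to $\Theta_2$, gives

$$\log R^*\ge H_2+z\sigma_*\sqrt{d-1}-O_\alpha(\log d).$$

The proposition follows with $c=z\sigma_*/2$. ∎
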